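\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\Ho}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\cost}{cost}
\begin{document}

\title{Sequential Empirical Measure Processes Indexed by\\ Paths in a Class of Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the sequential empirical measure process indexed by all functions $q(s,x)$ whose sections $q(s,\cdot)$ move through a given class $\G$ with $p$-variation at most $L$, where $1\le p<2$. For convex $\G$ of diameter at most $L$, we determine the expected supremum of the limiting Gaussian process up to constants depending only on $p$. The answer is a chaining functional of $\G$ alone, whose scales are summed in $\ell_1$ if $p>1$ and in $\ell_{4/3}$ if $p=1$. For convex classes with subgaussian increments, this gives a necessary and sufficient condition for the functional central limit theorem. For $p=1$ and the unit ball of a reproducing kernel Hilbert space with integrable diagonal, no subgaussian assumption is needed: the theorem holds if and only if the square roots of the covariance eigenvalues are summable.
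\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots$ be independent random variables with common law $\nu$ on a measurable space $(U,\mathcal U)$. The sequential empirical measure $\mathbb P_n=n^{-1}\sum_{i\le n}\delta_{(i/n,X_i)}$ records each observation together with its date. Its fluctuation on a function $q(s,x)=q_s(x)$ is
\[
Z_n(q)=\frac1{\sqrt n}\sum_{i=1}^n\big(q_{i/n}(X_i)-\nu(q_{i/n})\big),
\]
and the natural limit is the centered Gaussian process $Z$ with covariance $\int_0^1\mathrm{Cov}_\nu(q_s,q'_s)\,ds$. The functional central limit theorem (F.C.L.T.) holds over a class $\mathcal Q$ if $Z_n$ converges weakly in $\ell^\infty(\mathcal Q)$ to a tight version of $Z$.

Much is known when time and space are separated. The F.C.L.T. holds over $\{\one_{[0,t]}\,g:t\le 1,\ g\in\G\}$ exactly when $\G$ is a Donsker class (van der Vaart and Wellner [1996], Theorem 2.12.1). El-Dakkak [2008] treats products $h(s)g(x)$ under Vapnik--\v Cervonenkis assumptions, and the size of $Z$ on any product class is given by the inequality of Chevet [1978].

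El-Dakkak's motivation is the study of statistics that depend nonlinearly on time. For general functions $q(s,x)$ he proves convergence of the finite dimensional laws, but not uniform convergence. Sufficient conditions for the latter follow from the theorems on triangular arrays of Andersen, Gin\'e, Ossiander and Zinn [1988] and Ziegler [1997]. For dependent data, which we do not consider, see Phandoidaen and Richter [2022] and, for sequential and weighted processes, Scholze and Steland [2024] and Palm and Nagler [2025]. For a class that is not a product, the general theorems require one to estimate the complexity of the whole class of functions of two variables. The same is true of the majorizing measure theorem of Talagrand [1987].

We ask what is required of $\G$ itself if the function applied to the observations may drift freely through $\G$, subject only to a bound on its variation. For a pseudo-metric space $(T,\rho)$, $1\le p<2$ and $L>0$, put
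\begin{align*}
\V_p(T,L)&=\Big\{q:[0,1]\to T:\ \sum_k\rho(q_{s_{k-1}},q_{s_k})^p\le L^p\ \text{ for all } s_0<\dots<s_r\Big\},\\
\Ho_p(T,L)&=\big\{q:[0,1]\to T:\ \rho(q_s,q_{s'})\le L|s-s'|^{1/p}\ \text{ for all } s,s'\big\}\subset\V_p(T,L).
\end{align*}
When $T$ is a segment, $\V_p$ is the $p$-variation class of Dudley [1992], whose Donsker theorem is the closest antecedent of our results. We know of no earlier characterization for infinite dimensional $T$.

Call a sequence $(T_m)_{m\ge0}$ of nonempty subsets of $T$ \emph{admissible} if $|T_0|=1$ and $|T_m|\le2^{2^m}$. Define
\[
\Gamma_{p,M}(T)=\inf_{(T_m)}\ \sup_{t\in T}\Big(\sum_{m\ge M}\big(2^{m/2}\rho(t,T_m)^{1-p/2}\big)^b\Big)^{1/b},
\qquad b=\begin{cases}1,&1<p<2,\\ 4/3,&p=1,\end{cases}
\]
and $\Gamma_p=\Gamma_{p,0}$. Functionals of this type were introduced by Talagrand [1994]. Our condition for the F.C.L.T. is
\[
(\mathrm M_p)\qquad\qquad \lim_{M\to\infty}\Gamma_{p,M}(T)=0 .
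\]
It implies that $T$ is totally bounded and that $\Gamma_p(T)<\infty$.

From now on $\G\subset L_2(\nu)$ consists of centered functions, which entails no loss of generality, and $d$ is the $L_2(\nu)$ distance. Variation is measured in a pseudo-metric $\rho$ on $\G$, the main case being $\rho=d$. For measurability we assume that some countable $\G_0\subset\G$ contains, for each $g\in\G$, a sequence converging to $g$ both pointwise and in $\rho$. We shall use either of the following conditions, with a constant $K$.
\begin{enumerate}
\item[(S)] $\nu\big(e^{a(g-g')}\big)\le e^{K^2a^2\rho(g,g')^2/2}$ for all $g,g'\in\G$ and $a\in\mathbb R$.
\item[(B)] For all $g\in\G$ and $r>0$ there is a measurable $F_{g,r}$ with $\nu(F_{g,r}^2)\le K^2r^2$ such that $|g'-g|\le F_{g,r}$ whenever $\rho(g,g')\le r$.
\end{enumerate}
Each implies $d\le K\rho$. The letters $C,c$ denote positive constants depending only on $p$.

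Section \ref{gauss} presents the two-sided bound for $Z$, and Section \ref{fclt} the limit theorems. The proofs are in Section \ref{proofs}.

\section{The limiting Gaussian process}\label{gauss}

Let $H$ be a Hilbert space and $Z$ the isonormal process on $L_2([0,1];H)$. On centered functions in $H=L_2(\nu)$ this is the process above. For a set $A$ of paths, let $w(A)$ be the supremum of $E\max_{q\in A_0}Z(q)$ over finite $A_0\subset A$.

\begin{theorem}\label{main}
Let $T\subset H$ be bounded and convex, $1\le p<2$ and $L\ge\diam T$. Then
\[
c\,L^{p/2}\,\Gamma_p(T)\ \le\ w(\Ho_p(T,L))\ \le\ w(\V_p(T,L))\ \le\ C\,L^{p/2}\,\Gamma_p(T).
\]
The upper bound does not require convexity.
\end{theorem}

For $p>1$, $\Gamma_p$ is Talagrand's $\gamma_2$ functional for the metric $\|t-t'\|^{1-p/2}$. For curves of bounded length, and for Lipschitz curves, the order of magnitude is instead
\[
\sqrt L\ \inf_{(T_m)}\sup_{t\in T}\Big(\sum_{m\ge0}\big(2^m\,\mathrm{dist}(t,T_m)\big)^{2/3}\Big)^{3/4}.
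\]
The reason is that oscillations of different frequencies have almost orthogonal velocities. The speeds $B_l$ used at the various scales therefore obey an $\ell_2$ constraint, while the gain at scale $l$ is proportional to $B_l^{1/2}$. The same mechanism produces the factor $(\log n)^{3/4}$ in the matching theorem of Leighton and Shor [1989]. Here the useful scales vary from one region of $T$ to another, and the proofs must follow them along the path.

\begin{example}\label{balls}\rm
Suppose that $T$ contains the product of Euclidean balls of dimensions $2^{m+1}$ and radii $r_m$, lying in orthogonal subspaces. Let $(T_m)$ be admissible. By comparison of volumes, the $m$-th ball has a point at distance at least $r_m/2$ from the projection of $T_m$. Combining these points gives
\begin{equation}\label{volume}
\Gamma_p(T)^b\ge c\sum_m\big(2^{m/2}r_m^{1-p/2}\big)^b .
\end{equation}
On the other hand, if the metric entropy of $T$ is $O(\eps^{p-2}|\log\eps|^{-\beta})$, then taking for $T_m$ optimal nets shows that $(\mathrm M_p)$ holds when $\beta b>2$. The threshold is thus $\beta=2$ for $p>1$ and $\beta=3/2$ for $p=1$. It is sharp, by (\ref{volume}) applied to the product with $r_m^{2-p}=2^{-m}m^{-\beta}$, $m\ge1$.
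\end{example}

\begin{example}\rm
Convexity cannot be dropped from the lower bound, even for $\V_1$. Let $(e_{m,i})$ be orthonormal, $a_m=2^{-m}m^{-3/2}$, $T^m=\{a_me_{m,i}:i\le2^{2^m}\}$ and $T=\sum_{m\ge1}T^m$. Choosing for each $m$ a component not used by $T_{m-1}$ gives $\Gamma_1(T)^{4/3}\ge c\sum 1/m=\infty$.

Since $a_{m+1}\le a_m/2$, the components of any $q\in\V_1(T,1)$ have lengths $L_m$ with $\sum L_m\le2$. For $i\ge1$, let $S_{m,i}$ be the supremum of $Z$ on $\V_1(T^m,2^ia_m)$. Its variance is at most $a_m^2$, and Theorem \ref{main} gives $ES_{m,i}\le C(2^ia_m)^{1/2}m^{-3/4}$. Hence
\[
Z(q)\le C\sum_m(L_m+a_m)^{1/2}m^{-3/4}+\sum_m\sum_{i\le Cm}|S_{m,i}-ES_{m,i}| .
\]
The first sum is bounded by the Cauchy--Schwarz inequality, and the second has finite mean. So $w(\V_1(T,1))<\infty$.
\end{example}

\section{Functional central limit theorems}\label{fclt}

We begin with sufficiency, for which $\G$ need not be convex.

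\begin{theorem}\label{suff}
Let $1\le p<2$ and let $(\G,\rho)$ satisfy {\rm(S)} or {\rm(B)}. If $p=1$, assume that $(\G,\rho)$ admits an isometric map into a Hilbert space, as it does for $\rho=d$. Then, for $L\ge\diam\G$, every constant path $g_0\in\G$ and every $n$,
\begin{equation}\label{maximal}
E^*\sup_{q\in\V_p(\G,L)}|Z_n(q)-Z_n(g_0)|\le CKL^{p/2}\,\Gamma_p(\G).
\end{equation}
If $(\mathrm M_p)$ holds, then the F.C.L.T. holds over $\V_p(\G,L)$ for every $L>0$.
\end{theorem}

\begin{theorem}\label{iff}
Let $1\le p<2$ and $\rho=d$, and let $\G$ be convex and satisfy {\rm(S)}. The following are equivalent:
\begin{enumerate}
\item[(i)] the F.C.L.T. holds over $\V_p(\G,L)$ for every $L>0$;
\item[(ii)] the F.C.L.T. holds over $\Ho_p(\G,L)$ for some $L>0$;
\item[(iii)] $\G$ satisfies $(\mathrm M_p)$.
\end{enumerate}
The implication from {\rm(ii)} to {\rm(iii)} does not require {\rm(S)}.
\end{theorem}

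Now let $\varphi$ be a measurable map from $U$ into a separable Hilbert space, with $\nu(\varphi)=0$ and $\nu(\|\varphi\|^2)<\infty$. Put $\G_\varphi=\{\langle h,\varphi(\cdot)\rangle:\|h\|\le1\}$. After centering, the unit ball of any separable reproducing kernel Hilbert space with measurable kernel $k$ and $\int k(x,x)\,\nu(dx)<\infty$ is of this form. Such a class is always Donsker, but it may satisfy neither (S) nor (B) for $\rho=d$. Let $a_1^2\ge a_2^2\ge\cdots$, with $a_j\ge0$, be the eigenvalues of the covariance operator of $\varphi(X_1)$.

\begin{theorem}\label{rkhs}
Let $\rho=d$ and $L>0$. The F.C.L.T. holds over $\V_1(\G_\varphi,L)$ if and only if $\sum_ja_j<\infty$. The same is true for $\Ho_1(\G_\varphi,L)$.
\end{theorem}

\begin{example}\rm
Let $\nu$ be uniform on the $k$-dimensional torus, and let $\G$ be the centered Sobolev ball of order $\alpha>k/2$. Then $a_j\asymp j^{-\alpha/k}$. The classical sequential process converges for all these $\alpha$. The process indexed by Lipschitz paths in $(\G,d)$ converges exactly when $\alpha>k$.
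\end{example}

We leave open the exact condition for nonconvex classes, and for general convex classes without (S).

\section{Proofs}\label{proofs}

\subsection{Ancillary lemmas}

We use the following form of Sudakov's minoration (Talagrand [2005], Section 2.1).

\begin{lemma}\label{sudakov}
There are absolute constants $R\ge4$ and $c_0>0$ with the following property. If $x_1,\dots,x_\ell$ are at mutual distances at least $a$, and each nonempty finite set $A_i$ lies within $a/R$ of $x_i$, then
$w(\bigcup_iA_i)\ge c_0a\sqrt{\log\ell}+\min_iw(A_i)$.
\end{lemma}

Put $\vartheta=b(1-p/2)$ and $\kappa=b/2\le1$. We define \emph{trees} recursively. A singleton is a tree, called a leaf. A union $v$ of $\ell_v\ge2$ trees, called its children, is a tree when it is equipped with a number $r_v>0$ such that the children are at mutual distances at least $r_v$, each child has diameter at most $r_v/R$, and $\diam v\le32Rr_v$. Thus $r_v$ decreases by a factor of at least $R$ at each step of a branch.

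The \emph{weight} of a node that is not a leaf is $x_v=r_v^\vartheta(\log\ell_v)^\kappa$. The \emph{value} of a tree is the least sum of weights along a branch from the root to a leaf. Let $\Theta(A)$ be the supremum of the values of the trees contained in $A$. Part (a) of the next lemma is Talagrand's greedy partitioning argument, in the labelled form of van Handel [2016].

\begin{lemma}\label{trees}
Let $T$ be a bounded metric space.

{\rm(a)} $\Gamma_p(T)^b\le C\,\Theta(T)$.

{\rm(b)} If $0<\Theta(T)<\infty$, then $T$ contains a tree in which $\ell_v$ is nondecreasing along branches and every branch sum lies in $[c\,\Theta(T),2\Theta(T)]$.
\end{lemma}

\begin{proof}
(a) We may assume $\Theta(T)<\infty$ and $\diam T=1$. A tree with two points gives $\Theta(T)\ge c$. Let $\eps_k=(8R)^{-k}$. We construct nested partitions $\mathcal A_k$ into cells of diameter at most $2\eps_k$, starting with $\mathcal A_0=\{T\}$.

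To split $A\in\mathcal A_k$, choose at step $\ell$ a point $t_\ell$ that maximizes $\Theta(A\cap B(t,2\eps_{k+2}))$, up to $\eps_k^\vartheta$, among the remaining points $t$. Remove the remaining part of $B(t_\ell,\eps_{k+1})$ as a cell with label $\ell$. Trees contained in the sets $A\cap B(t_i,2\eps_{k+2})$, $i\le\ell$, can be joined into a tree with $r=\eps_{k+1}/2$. Therefore
\[
\Theta(A)\ge c\,\eps_k^\vartheta(\log\ell)^\kappa+\min_{i\le\ell}\Theta\big(A\cap B(t_i,2\eps_{k+2})\big),
\]
and in particular the procedure stops. Let $A_k(t)$ be the cell of $t$, and $\ell_k(t)$ the label of $A_{k+1}(t)$. Since $t$ was available at all steps up to $\ell_k(t)$,
\[
c\,\eps_k^\vartheta(\log\ell_k(t))^\kappa\le\Theta(A_k(t))-\Theta(A_{k+2}(t))+\eps_k^\vartheta .
\]
Attach to $A_k(t)$ the number $h_k(t)=1+\sum_{i<k}\log_2(4\ell_i(t)^2)$. Summing the last inequality and using $\kappa\le1$ gives $\sum_k\eps_k^\vartheta h_{k+1}(t)^\kappa\le C\Theta(T)$. The sum of $2^{-h}$ over all cells of all levels is at most $1$. Hence we obtain an admissible sequence by putting in $T_m$ one point of each cell with $h\le2^m$. If $h_k(t)\le2^m<h_{k+1}(t)$, then $\rho(t,T_m)\le2\eps_k$. So $\sum_m2^{m\kappa}\rho(t,T_m)^\vartheta\le C\Theta(T)$.

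(b) Take a tree of value at least $\Theta(T)/2$. Going down from the root, replace any non-leaf node that has fewer children than its parent by one of its own children, and repeat. On a branch, the nodes discarded directly below a retained node $v$ have total weight at most $x_v\sum_{i\ge1}R^{-i\vartheta}$. The new tree thus has a value $V\in[c\,\Theta(T),\Theta(T)]$. On each branch, at the first node where the sum of weights reaches $V$, replace every child by one of its points. Since all weights are at most $\Theta(T)$, this gives the required tree.
\end{proof}

\begin{lemma}\label{fidi}
Let $q\in\V_p(\G,L)$ for the distance $d$, and let $q^{(n)}_s=q_{\lceil ns\rceil/n}$. Then $\|q-q^{(n)}\|\le L/\sqrt n$ in $L_2([0,1];L_2(\nu))$. The finite dimensional laws of $Z_n$ on $\V_p(\G,L)$ converge to those of $Z$. If $(\G,d)$ is totally bounded, so is $\V_p(\G,L)$.
\end{lemma}

\begin{proof}
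The oscillations of $q$ on the intervals $((i-1)/n,i/n]$ have $\ell_p$ norm, hence $\ell_2$ norm, at most $L$. This proves the first and last assertions and the convergence of covariances. The range of a path of finite $p$-variation is totally bounded in $L_2(\nu)$, so $\{q_s^2:s\in[0,1]\}$ is uniformly integrable. Lindeberg's theorem and the Cram\'er--Wold device now apply.
\end{proof}

Fix integers $n,N\ge1$ and a space $(T,\rho)$ of diameter at most $1$. A \emph{tube} is a pair $\tau=(c,r)\in T^n\times(0,\infty)^n$. It \emph{contains} $q\in T^n$ if $\rho(q_i,c_i)\le r_i$ for all $i$. A \emph{code} is a countable family of tubes with lengths $|\tau|$ such that $\sum_\tau e^{-|\tau|}\le1$. Put
\[
\cost_j(\tau)=2^j\,\frac Nn\sum_{i=1}^nr_i^2+2^{-j}|\tau| .
\]
This penalized form of chaining is in the spirit of van Handel [2018]. We use it because both terms add up over time. For $q\in\G^n$ write $Z_n(q)=n^{-1/2}\sum_iq_i(X_i)$.

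\begin{lemma}\label{chain}
Let $\G$ have diameter at most $1$ and satisfy {\rm(S)} or {\rm(B)}. Let $J\ge-1$, let $\mathcal C_j$, $j\ge J$, be codes, and let $\mathcal S\subset\G^n$ be countable. Suppose that each $q\in\mathcal S$ is contained in tubes $\tau_j(q)=(c^j,r^j)\in\mathcal C_j$ with $\sum_{j\ge J}\cost_j(\tau_j(q))\le S$. Then
\[
\sqrt N\,E\sup_{q\in\mathcal S}|Z_n(q)-Z_n(c^J(q))|\le CK\big(S+2^{-J}+2^JNo_n\big),
\]
where $0\le o_n\le1$, and $o_n\to0$ as $n\to\infty$ for fixed $\G,J,N$.
\end{lemma}

\begin{proof}
Dividing the functions by $K$, assume $K=1$. Put $\theta=\sqrt{N/n}$. Suppose that $Ee^{2^jW_a}\le e^{4^j\sigma_a^2}$ for a countable family of variables $W_a$, and that $\sum_ae^{-l_a}\le1$. Then, for all $a$,
\begin{equation}\label{kraft}
W_a\le2^j\sigma_a^2+2^{-j}(l_a+\Xi),\qquad \Xi=\log_+\sum_ae^{2^jW_a-4^j\sigma_a^2-l_a},\qquad E\Xi\le1 .
\end{equation}
We apply this with $a$ ranging over the tuples $(\tau_J(q),\dots,\tau_{j+1}(q))$, with $l_a$ the sum of their lengths, and with $\sigma_a^2=C\theta^2\sum_i((r_i^j)^2+(r_i^{j+1})^2)$. For each $q$, the sum over $j\ge J$ of $2^j\sigma_a^2+2^{-j}l_a$ is at most $CS$.

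Under (S), take $W_a=\pm\sqrt N(Z_n(c^{j+1})-Z_n(c^j))$ and sum over $j$. Here $Z_n(c^j)\to Z_n(q)$ almost surely, because $\sum_{i,j}(r_i^j)^2<\infty$.

Under (B) we use the truncation of Ossiander [1987]. Fix $g_0\in\G$, and put $F=F_{g_0,1}$, $F_i^j=\min(F_{c_i^j,r_i^j},2F)$ and $u_j=2^{-j}/\theta$. Omitting the index $i$, let $A_j=\{F^k\le u_k\text{ for }J\le k\le j\}$. Then
\[
q-c^J=(q-c^J)\one_{A_J^c}+\sum_{j\ge J}(c^{j+1}-c^j)\one_{A_{j+1}}+\sum_{j\ge J}(q-c^j)\one_{A_j\setminus A_{j+1}},
\]
and both series converge uniformly. Let $h=(c^{j+1}-c^j)\one_{A_{j+1}}$ and $h'=F^j\one_{A_j\setminus A_{j+1}}$. These functions are determined by $a$, are bounded by $2u_j$, and have second moments at most $2((r^j)^2+(r^{j+1})^2)$. Since $e^x\le1+x+4x^2$ for $|x|\le4$, inequality (\ref{kraft}) applies to $\pm\theta\sum_i(h_i(X_i)-\nu(h_i))$, and likewise for $h'$.

After centering, the $j$-th term of the last series is at most $h'-\nu(h')+2\nu(h')$ in absolute value. Moreover
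\[
\theta\nu(h')\le\theta u_j\,\nu(F^{j+1}>u_{j+1})\le4\cdot2^j\theta^2(r^{j+1})^2,
\]
and these quantities sum over $i,j$ to at most $CS$. Finally, the first term is dominated by $2F\one_{\{2F>u_J\}}$. It contributes at most $8\cdot2^JNo_n$, where $o_n=\nu(F^2\one_{\{2F>u_J\}})$.
\end{proof}

\subsection{Coding the paths}

\begin{proposition}\label{code}
Let $(T,\rho)$ have diameter $1$ and, if $p=1$, admit an isometric map into a Hilbert space. Let $\mathcal S_{n,N}$ be the set of sequences in $T^n$ of $p$-variation at most $N^{1/p}$.

{\rm(a)} If $\Gamma_p(T)<\infty$, there are codes $\mathcal C_j$, $j\ge0$, such that each $q\in\mathcal S_{n,N}$ is contained in tubes $\tau_j(q)\in\mathcal C_j$ with $\sum_{j\ge0}\cost_j(\tau_j(q))\le CN\Gamma_p(T)$.

{\rm(b)} Under $(\mathrm M_p)$, for every $\eps>0$ there is $J$, independent of $n$, for which codes and tubes can be chosen with $\sum_{j\ge J}\cost_j(\tau_j(q))\le\eps N$.
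\end{proposition}

\begin{proof}
View $T$ in a normed space, which is a Hilbert space if $p=1$. Let $T'$ be the union of the segments with endpoints in $T$. Fix $M$ and an admissible sequence for which the supremum in the definition of $\Gamma_{p,M}(T)$ is $\gamma<\infty$. Let $T'_m$ consist of the points $(1-a)t+at'$ with $t,t'\in T_m$ and $a\in2^{-2^m}\mathbb Z\cap[0,1)$. Then $|T_m'|\le2^{3\cdot2^m}$, and $\Delta_m(x)=\mathrm{dist}(x,T'_m)$ satisfies
\begin{equation}\label{nets}
\Big(\sum_{m\ge M}\big(2^{m/2}\Delta_m(x)^{1-p/2}\big)^b\Big)^{1/b}\le\gamma':=2\gamma+C2^{-M},\qquad x\in T'.
\end{equation}

\emph{Step 1: a change of time.} Fix $q\in\mathcal S_{n,N}$. Let $V_i$ be the $p$-th power of the $p$-variation of $(q_1,\dots,q_i)$, so that $\|q_k-q_i\|^p\le V_k-V_i$ for $i\le k$. Define $f:[0,2N]\to T'$ to be equal to $q_i$ on
\[
E_i=\big[V_i+(i-1)N/n,\ V_i+iN/n\big),
\]
to interpolate linearly in the gaps, and to be equal to $q_n$ after $E_n$. Then $\|f(u)-f(u')\|\le3|u-u'|^{1/p}$.

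Consider dyadic intervals $I\subset[0,2N)$ of generation $k\ge0$, that is, of length $2^{-k}$. Let $I_k(u)$ be the one containing $u$. Let $f_I$ be the affine function that agrees with $f$ at the endpoints of $I$, and put $e(I)=\sup_I\|f-f_I\|\le3|I|^{1/p}$. If $p=1$, we also have
\begin{equation}\label{square}
\int_0^{2N}\sum_{k\ge0}4^ke(I_k(u))^2\,du=\sum_I\frac{e(I)^2}{|I|}\le CN .
\end{equation}
This is an estimate of the type of Dorronsoro [1985] and Jones [1990]. To prove it, let $a_I$ be the Haar coefficients of $f'$, so that $\sum\|a_I\|^2\le CN$. On $I$, the function $(f-f_I)'$ is the part of the Haar series indexed by the intervals $I'\subset I$. Integrating it and using the Cauchy--Schwarz inequality,
\[
\frac{e(I)^2}{|I|}\le C\sum_{i\ge0}2^{-i/2}\sum_{I'\subset I,\ |I'|=2^{-i}|I|}\|a_{I'}\|^2 .
\]
Summing over $I$ gives (\ref{square}).

\emph{Step 2: the cost at a single instant.} Put
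\begin{equation}\label{phi}
\Phi_j(u)=\min_{k\ge0,\ m\ge M}\Big\{2^j\big(e(I_k(u))^2+\Delta_m(f(u))^2\big)+2^{k+m-j}\Big\}.
\end{equation}
Fix $u$, and let $\eps_l=3\cdot2^{-l}$ for $l\ge0$. Let $k_l$ be the least $k$ with $e(I_k(u))\le\eps_l$, and $m_l$ the least $m\ge M$ with $\Delta_m(f(u))\le\eps_l$. Both sequences are nondecreasing, with $k_0=0$ and $m_0=M$. Set
\[
A_l=2^{m_l/2}\eps_l^{1-p/2},\qquad B_l=2^{k_l}\eps_l^p,\qquad \Lambda_l=2^{(k_l+m_l)/2}/\eps_l=A_lB_l^{1/2}/\eps_l^2 .
\]
Then $\Lambda_{l+1}\ge2\Lambda_l$. When $\Lambda_l\le2^j<\Lambda_{l+1}$, use $(k_l,m_l)$ in (\ref{phi}). The sum of $\Phi_j(u)$ over these $j$ is at most $4\Lambda_{l+1}\eps_l^2+2\Lambda_l\eps_l^2$. Hence
\[
\sum_{j\ge J}\Phi_j(u)\le18\sum_{l\ge l_0}A_lB_l^{1/2}\qquad\text{if }\Lambda_{l_0}\le2^J .
\]
If $m_l=m>M$, then $\eps_l<\Delta_{m-1}(f(u))$. Summing a geometric series for each $m$ and using (\ref{nets}), we get
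\[
\Big(\sum_{l\ge l_0}A_l^b\Big)^{1/b}\le C\gamma'',\qquad \gamma'':=\gamma'+2^{M/2}\eps_{l_0}^{1-p/2}.
\]
Similarly, $k_l=k>0$ implies $\eps_l<e(I_{k-1}(u))$. So $B_l\le C$ for every $p$, and for $p=1$ we have $\sum_lB_l^2\le C+C\sum_k4^ke(I_k(u))^2$. In the latter case we apply H\"older's inequality with exponents $4/3$ and $4$, and then (\ref{square}). In both cases,
\begin{equation}\label{total}
\sum_{j\ge J}\int_0^{2N}\Phi_j(u)\,du\le CN\gamma'',
\end{equation}
provided that $\Lambda_{l_0}\le2^J$ for all $u$. This proviso holds if $M=l_0=J=0$. It also holds whenever $2^J\ge C\gamma''\eps_{l_0}^{-2}$.

\emph{Step 3: a piecewise affine approximation.} Fix $\alpha\in(p/2,1)$ and $0<\eta<\min(1-\alpha,2\alpha/p-1)$, depending only on $p$. Fix $j$, and put
\[
k^*=\lceil\alpha j\rceil\le j,\qquad\delta=2^{-k^*},\qquad\zeta=\delta^{1/p},
\]
so that $2^j\zeta^2\le2^{-\eta j}$. Choose a measurable minimizer $(k(u),m(u))$ in (\ref{phi}), and replace $k(u)$ by $\min(k(u),k^*)$. The expression in braces then takes a value $\tilde\Phi(u)\le\Phi_j(u)+9\cdot2^{-\eta j}$. Write $Q_I=\int_I\tilde\Phi$.

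Call an interval $I$ of generation $k$ \emph{stopped} if $k(u)\le k$ on at least a quarter of $I$. All intervals of generation $k^*$ are stopped, so the maximal stopped intervals form a partition $\mathcal I$ of $[0,2N)$. Let $I\in\mathcal I$ have generation $k$. If $u\in I$ and $k(u)\le k$, then $e(I)\le2e(I_{k(u)}(u))$. Thus
\[
2^je(I)^2|I|\le16Q_I .
\]
The parent of $I$, if there is one, is not stopped. So $k(u)\ge k$ on at least half of $I$. By Markov's inequality, on at least a quarter of $I$ we have both $k(u)\ge k$ and $\tilde\Phi(u)\le4Q_I/|I|$. Choose two such points $u_I^1,u_I^2$ at distance at least $|I|/5$. For $a=1,2$, let $m_I^a=m(u_I^a)$, and let $x_I^a\in T'_{m_I^a}$ be nearest to $f(u_I^a)$. Then
\begin{equation}\label{knots}
2^{m_I^a-j}\le4Q_I,\qquad 2^j\|f(u_I^a)-x_I^a\|^2|I|\le4Q_I .
\end{equation}
Round $u_I^a$ down to a multiple $\tilde u_I^a$ of $\delta/16$. The rounded points lie in $I$ and are at least $|I|/8$ apart. Let $y_I$ be the affine function with $y_I(\tilde u_I^a)=x_I^a$. Comparing $y_I$ with $f_I$ at these two points gives
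\[
\sup_I\|f-y_I\|\le C\big(e(I)+\max_a\|f(u_I^a)-x_I^a\|+\zeta\big).
\]
Let $r(I)$ be the least positive multiple of $\zeta$ that bounds the left side. Then $r(I)\le C$ and
\begin{equation}\label{radius}
2^jr(I)^2|I|\le C\big(Q_I+2^{-\eta j}|I|\big).
\end{equation}

\emph{Step 4: the tube.} Let $r(\cdot)$ be the step function equal to $r(I)$ on $I\in\mathcal I$. Choose $u_i\in E_i$ at which it is minimal on $E_i$, so that $(N/n)\sum_ir(u_i)^2\le\int r^2$. The integers $z_i=\lfloor u_i/\delta\rfloor$ are nondecreasing and have $2N/\delta$ possible values.

Cut $\{1,\dots,n\}$ into consecutive blocks of size $\lceil n/(N8^j)\rceil$, the last possibly shorter. Call a block \emph{bad} if $z$ is not constant on it. There are at most $2N2^j$ bad blocks, and none if the size is $1$. So they contain at most $4n4^{-j}$ indices. We record:
\begin{enumerate}
\item[(1)] the first and last values of $z$ on each block;
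\item[(2)] the partition $\mathcal I$ and all the numbers $\tilde u_I^a$ and $r(I)$;
\item[(3)] all the pairs $(m_I^a,x_I^a)$.
\end{enumerate}
If $i$ is not in a bad block, the record determines $z_i$ and the interval $I\in\mathcal I$ containing $u_i$. Also $\|q_i-y_I(\delta z_i)\|\le r(I)+3\zeta\le4r(I)$. Choose $c_i\in T$ within $4r(I)$ of $y_I(\delta z_i)$, by a rule depending only on the record, and put $r_i=8r(I)$. On bad blocks take a fixed point of $T$ and $r_i=1$. This defines a tube $\tau_j(q)$ that contains $q$ and is determined by the record.

There are at most $\binom{2N8^j+2N/\delta}{2N/\delta}\le(2e8^j)^{2N/\delta}$ possibilities for (1). For (2) there are at most $(C2^j)^4$ possibilities per interval of generation $k^*$. Moreover $\sum_m|T'_m|e^{-4\cdot2^m}\le1$. The lengths
\[
|\tau_j(q)|=CN(j+1)/\delta+4\sum_{I\in\mathcal I}\big(2^{m_I^1}+2^{m_I^2}\big)
\]
therefore define a code, indexed by the records. By (\ref{knots}), (\ref{radius}) and the bound on the bad blocks,
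\[
\cost_j(\tau_j(q))\le C\int_0^{2N}\Phi_j(u)\,du+CN2^{-\eta j}.
\]

We now sum over $j$ and use (\ref{total}). For (a), take $M=l_0=J=0$ and $\gamma\le2\Gamma_p(T)$, noting that $\Gamma_p(T)\ge1/2$. For (b), first choose $M$ and the admissible sequence to make $\gamma'$ small, then $l_0$ to make $\gamma''$ small, and finally $J$ large. None of these choices depends on $n$ or $q$.
\end{proof}

\subsection{Proof of Theorem \ref{suff}}

The case of diameter zero is trivial. Rescaling $\rho$, $K$ and $L$, assume $\diam\G=1$. Let $N=\lfloor L^p\rfloor+1$ and $\mathcal S=\mathcal S_{n,N}\cap\G_0^n$. Since $N>L^p$, the sequence $(q_{i/n})_{i\le n}$ of any $q\in\V_p(\G,L)$ is a limit of elements of $\mathcal S$, pointwise and in $\rho$. It is therefore enough to bound suprema over $\mathcal S$.

To the codes of Proposition \ref{code}(a), add at level $-1$ the single tube with $c_i=g_0$, $r_i=1$ and length $0$. Its cost is $N/2$. Lemma \ref{chain} with $J=-1$ gives (\ref{maximal}), since $N\le2L^p$ when $L\ge1$.

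Now assume $(\mathrm M_p)$. Fix $\eps>0$, and take $J$ as in Proposition \ref{code}(b), with $2^{-J}\le\eps$. At most $P=\exp(2^J\eps N)$ tubes $\tau_J(q)$ occur. Call $q,q'\in\mathcal S$ close if $\|Z_n(q)-Z_n(q')\|_2<2\delta$. For each pair of level $J$ tubes that arises from a close pair, fix one such close pair. The supremum of $|Z_n(q)-Z_n(q')|$ over close pairs is at most $4\sup_{\mathcal S}|Z_n(q)-Z_n(c^J(q))|$ plus the maximum over the fixed pairs. That maximum has mean at most $2\delta P$. Lemmas \ref{fidi} and \ref{chain} give
\[
\limsup_{n\to\infty}E^*\sup_{\|q-q'\|<\delta}|Z_n(q)-Z_n(q')|\le CK\sqrt N\eps+2\delta P,
\]
where $q,q'$ range over $\V_p(\G,L)$. Letting $\delta\to0$ and then $\eps\to0$ proves asymptotic equicontinuity. Together with Lemma \ref{fidi}, this yields the F.C.L.T. (van der Vaart and Wellner [1996], Theorems 1.5.4 and 1.5.7).

\subsection{Proof of Theorem \ref{main}}

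For the upper bound, let the $X_i$ be independent isonormal processes on $H$. Then $T$ becomes a class satisfying (S) with $K=1$. The proof of (\ref{maximal}) applies to any finite set of paths, with no separability assumption. Let $n\to\infty$ and use Lemma \ref{fidi}.

For the lower bound, by Lemma \ref{trees}(a) it suffices to prove
\begin{equation}\label{goal}
w(\Ho_p(T,L))\ge cL^{p/2}\,\Theta(T)^{1/b}.
\end{equation}
Trees are finite, so we may assume that $T$ is the convex hull of a finite set. We may also assume $\diam T=1\le L$. In finite dimension the numbers $\ell_v$ are bounded, hence $0<\Theta:=\Theta(T)<\infty$. By convexity, paths may be contracted towards a point of $T$. Thus it is harmless to lose a factor $C$ in their H\"older constant or their energy.

\medskip\noindent\emph{Step 1: construction.} Take the tree of Lemma \ref{trees}(b). Give each non-leaf node the frequency
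\[
\omega_v=\begin{cases}4(L/r_v)^p,&p>1,\\[2pt] 4L\big(r_v^{-1/2}+r_v^{-1}(x_v/\Theta)^{1/2}\big),&p=1,\end{cases}
\qquad j_v=\lceil\log_2\omega_v\rceil\ge2 .
\]
For $p=1$ we have $r_v^{-1}x_v^{1/2}=r_v^{-2/3}(\log\ell_v)^{1/3}$. In both cases $\omega_v$ at least doubles at each step of a branch, so $j_v$ is strictly increasing.

Fix a smooth $\chi$, supported in $[-1,1]$, with $\sum_{k\in\mathbb Z}\chi(s-k)^4=1$. For $j\ge2$ and $0\le k<2^j$, let $\chi_{j,k}$ be the $1$-periodic extension of $\chi(2^js-k)$. Define finite sets $\mathcal P_v$ of periodic paths as follows. For a leaf $\{t\}$, take the constant path $t$. Otherwise let
\[
\mathcal P_v=\Big\{\sum_k\chi_{j_v,k}^4\,g_k:\ g_k\in\bigcup_{v'\text{ child of }v}\mathcal P_{v'}\ \text{ for each }k\Big\}.
\]
Paths in $\mathcal P_v$ take values in the convex hull of $v$. Fix a point $t_v$ in each node, and let $\mathcal P$ be the set attached to the root.

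\medskip\noindent\emph{Step 2: the size of $\mathcal P$.} Let $\mu(v)$ be the least sum of $r_{v'}(2^{j_{v'}-1}\log\ell_{v'})^{1/2}$ along a branch starting at $v$. We claim that, for every bounded measurable $\psi\ge0$ on $[0,1]$,
\begin{equation}\label{gain}
w(\psi\mathcal P_v)\ge c_0\,\mu(v)\|\psi\|_1 .
\end{equation}
This is trivial for leaves. Otherwise put $\psi_k=\psi\chi_{j_v,k}^4$. The set $\psi\mathcal P_v$ is the Minkowski sum over $k$ of the sets $\bigcup_{v'}\psi_k\mathcal P_{v'}$, and $w$ is additive under Minkowski sums. The points $\psi_kt_{v'}$ are at mutual distances at least $r_v\|\psi_k\|_2$, and $\psi_k\mathcal P_{v'}$ lies within $r_v\|\psi_k\|_2/R$ of $\psi_kt_{v'}$. By Lemma \ref{sudakov} and induction,
\[
w(\psi\mathcal P_v)\ge c_0\sum_k\Big(r_v\|\psi_k\|_2\sqrt{\log\ell_v}+\|\psi_k\|_1\min_{v'}\mu(v')\Big).
\]
Since $\|\psi_k\|_2\ge2^{(j_v-1)/2}\|\psi_k\|_1$ and $\sum_k\|\psi_k\|_1=\|\psi\|_1$, we obtain (\ref{gain}).

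Now $r_v(2^{j_v}\log\ell_v)^{1/2}$ is at least $L^{p/2}x_v$ if $p>1$, and at least $L^{1/2}x_v\Theta^{-1/4}$ if $p=1$. Taking $\psi=1$ gives
\begin{equation}\label{size}
w(\mathcal P)\ge cL^{p/2}\Theta^{1/b}.
\end{equation}

\medskip\noindent\emph{Step 3: regularity.} Fix $g\in\mathcal P$. Under a law $P_s$, let $k_2,k_3,\dots$ be independent with $P_s(k_j=k)=\chi_{j,k}(s)^4$. Walk down the tree as follows. At a node $v$ with current path $\sum_k\chi_{j_v,k}^4g_k$, read $k=k_{j_v}$, move to the child from which $g_k$ was taken, and continue with $g_k$. As $j_v$ is strictly increasing, $g(s)$ is the $P_s$-mean of the leaf that is reached.

Let $Y_j=t_{v'}-t_v$ if the walk steps from a node $v$ with $j_v=j$ to $v'$, and let $Y_j=0$ if there is no such step. Then $Y_j$ is a function of $\mathbf k=(k_2,\dots,k_j)$, and $\|Y_j\|\le32Rr_v$. Up to an additive constant, $g$ is the finite sum of the functions
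\[
D_j(s)=E_sY_j=\sum_{\mathbf k}\Psi_{\mathbf k}(s)^4\,Y_j(\mathbf k),\qquad \Psi_{\mathbf k}(s)=\prod_{i=2}^j\chi_{i,k_i}(s).
\]
The vector $\Psi(s)$ is a tensor product of unit vectors of $\ell_4$. The first two derivatives of the $i$-th factor have $\ell_4$ norms at most $C2^i$ and $C4^i$. Hence $\|\Psi\|_4=1$, $\|\Psi'\|_4\le C2^j$ and $\|\Psi''\|_4\le C4^j$. Coordinatewise,
\[
(\Psi^4)'=\Psi^2\cdot4\Psi\Psi',\qquad(\Psi^4)''=\Psi^2\big(4\Psi\Psi''+12(\Psi')^2\big).
\]
The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{deriv}
\|D_j^{(a)}(s)\|\le C2^{aj}\big(E_s\|Y_j\|^2\big)^{1/2},\qquad a=0,1,2 .
\end{equation}

If $p>1$, then $\|Y_j\|\le CL2^{-j/p}$, so that
\[
\|g(s)-g(s')\|\le CL\sum_j2^{-j/p}\min(1,2^j|s-s'|)\le CL|s-s'|^{1/p}.
\]
With (\ref{size}), this proves (\ref{goal}) for $p>1$.

If $p=1$, put $y_j^2=4^j\int_0^1E_s\|Y_j\|^2ds$. Along every branch,
\[
\sum_v(r_v\omega_v)^2\le CL^2\sum_v(r_v+x_v/\Theta)\le CL^2 ,
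\]
and hence $\sum_jy_j^2\le CL^2$. For $i\le j$, periodicity and (\ref{deriv}) give
\[
\Big|\int_0^1\langle D_i',D_j'\rangle\Big|=\Big|\int_0^1\langle D_i'',D_j\rangle\Big|\le C2^{i-j}y_iy_j .
\]
It follows that $\int_0^1\|g'\|^2\le CL^2$. Let $\mathcal W(L)$ be the set of smooth paths in $T$ with $\int_0^1\|g'\|^2\le L^2$. We have shown that $w(\mathcal W(L))\ge cL^{1/2}\Theta^{3/4}$ for all $L\ge1$.

\medskip\noindent\emph{Step 4: Lipschitz paths.} Let $\Lambda>1$ and $g\in\mathcal W(\Lambda L)$. Let $O$ be the union of the maximal dyadic intervals on which the mean of $\|g'\|$ exceeds $\Lambda^2L$. Then
\[
\Lambda^2L|O|\le\int_O\|g'\|\le\Lambda L|O|^{1/2},
\]
whence $\int_O\|g'\|\le L$. Replace $g$ by its chord on each of these intervals. The resulting path $\tilde g$ belongs to $\Ho_1(T,2\Lambda^2L)$, and $g-\tilde g\in\V_1(T-T,2L)$. The nets $T_{m-1}-T_{m-1}$ and Lemma \ref{trees}(a) give $\Gamma_1(T-T)\le C\Gamma_1(T)\le C\Theta^{3/4}$. By the upper bound already proved,
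\[
w(\Ho_1(T,2\Lambda^2L))\ge w(\mathcal W(\Lambda L))-w(\V_1(T-T,2L))\ge(c\sqrt\Lambda-C)L^{1/2}\Theta^{3/4}.
\]
Taking for $\Lambda$ a large constant proves (\ref{goal}) for $p=1$.

\subsection{Proof of Theorem \ref{iff}}

By Theorem \ref{suff}, (iii) implies (i), which clearly implies (ii). Assume (ii). Since $Z$ has a tight version, $\Ho_p(\G,L)$ is totally bounded, and
\[
E\sup_{\|q-q'\|\le\delta}|Z(q)-Z(q')|\to0\qquad(\delta\to0)
\]
(van der Vaart and Wellner [1996], Example 1.5.10, together with the integrability of Gaussian norms). The constant paths show that $\G$ is totally bounded. A ball $B$ of $\G$ of radius $r\le L/2$ is convex, and $\Ho_p(B,L)$ has diameter at most $2r$. By Theorem \ref{main}, $\Gamma_p(B)\to0$ as $r\to0$, uniformly in the center.

For every $\eps>0$, then, $\G$ is a union of some finite number $k$ of sets with $\Gamma_p<\eps$. When $2^{2^m}\ge k$, let $T_{m+1}$ be the union of the $m$-th terms of their admissible sequences. This gives $\Gamma_{p,M}(\G)\le\sqrt2\,\eps$ for large $M$, which is (iii).

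\subsection{Proof of Theorem \ref{rkhs}}

Discard the zero eigenvalues, let $e_j$ be the eigenvectors, and put $\xi_j=\langle\varphi,e_j\rangle/a_j$. These functions are centered and orthonormal in $L_2(\nu)$. Outside a fixed null set, $\G_\varphi$ consists of the functions $\sum_jt_j\xi_j$ with $t$ in the ellipsoid $\mathcal E=\{t:\sum_jt_j^2/a_j^2\le1\}$. The distance $d$ corresponds to the Euclidean norm $|\cdot|$.

\medskip\noindent\emph{Necessity.} We may assume that all $a_j$ are positive. By Theorem \ref{iff}, $\Gamma_1(\mathcal E)<\infty$. Put $\beta_m=2^ma_{2^{m+2}}$ and $S_M=\sum_{m\le M}\beta_m$. Then $\mathcal E$ contains the product, over $m\le M$, of the balls of radius $(\beta_m/S_M)^{1/2}a_{2^{m+2}}$ in the coordinates $2^{m+1}\le j<2^{m+2}$. By (\ref{volume}), $\Gamma_1(\mathcal E)^{4/3}\ge cS_M^{2/3}$. Hence $\sum_m\beta_m<\infty$, that is, $\sum_ja_j<\infty$.

\medskip\noindent\emph{Sufficiency.} Restrict all vectors to a finite set $B$ of coordinates. Put $\Omega(y)=\sum_{j\in B}a_jy_j^2$ and fix $r>0$. Let $Y_0=0$ and $Y_i^-=Y_{i-1}+\xi(X_i)$. If $|Y_i^-|\le r$, put $Y_i=Y_i^-$. Otherwise run the flow $\dot y_j=-y_j/a_j$ from $Y_i^-$ until $|y|=r$, and call the endpoint $Y_i$.

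Along this flow $\dot\Omega=-2|y|^2$, while $|\langle t,\dot y\rangle|\le|y|\le|y|^2/r$ for $t\in\mathcal E$. Thus
\[
\sup_{t\in\mathcal E}|\langle t,Y_i^--Y_i\rangle|\le\frac{\Omega(Y_i^-)-\Omega(Y_i)}{2r}.
\]
Also $E\Omega(Y_i^-)=E\Omega(Y_{i-1})+\sum_{j\in B}a_j$. Write $\xi(X_i)=(Y_i^--Y_i)+(Y_i-Y_{i-1})$ and sum the second part by parts. This gives
\[
E^*\sup_{q\in\V_1(\mathcal E,L)}\Big|\sum_{i=1}^n\sum_{j\in B}q_{i/n,j}\,\xi_j(X_i)\Big|\le\frac n{2r}\sum_{j\in B}a_j+r(L+a_1).
\]
Optimize in $r$, let $B$ increase to $\{j>J\}$, and use Fatou's lemma. The part of $Z_n$ due to the coordinates $j>J$ has expected supremum norm at most $\big(2(L+a_1)\sum_{j>J}a_j\big)^{1/2}$. This tends to $0$ as $J\to\infty$, uniformly in $n$.

The first $J$ coordinates form a class satisfying (B) and $(\mathrm M_1)$, and projection does not increase length. Their contribution is asymptotically equicontinuous by Theorem \ref{suff}. Hence so is $Z_n$, and Lemma \ref{fidi} completes the proof.

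\end{document}
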